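\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cb}{\mathcal{C}^{-\beta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Transportation cost inequalities under a L\'evy-modulus metric for stochastic reaction diffusion equations on $\R$ with drift of regularity above $-1$}
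\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a quadratic transportation cost inequality for stochastic reaction diffusion equations on $[0,T]\times\R$ driven by space-time white noise with a bounded Lipschitz coefficient $\sigma$. The drift is a Lipschitz function. When $\sigma$ is bounded away from zero, any distribution of H\"older--Besov regularity greater than $-1$ may be added to it. The metric carries no weight: it is the $\ell^2$-sum, over the unit intervals of $\R$, of local H\"older norms with the L\'evy modulus $\sqrt{r\log(1/r)}$. If $\sigma$ is nonconstant and bounded away from zero, we show that neither the exponent $2$ nor the modulus can be improved.
\end{abstract}

\section{Introduction}

Let $E$ be a Polish space and $d:E\times E\to[0,\infty]$ a lower semicontinuous distance. The value $\infty$ is allowed, as it is for the Cameron--Martin distance on Wiener space. For probability measures $\mu,\nu$ on $E$, the Wasserstein distance and the relative entropy are
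\[
W_p(\nu,\mu):=\inf_\pi\Big(\int d(f,g)^p\,\pi(\mathrm df,\mathrm dg)\Big)^{1/p},
\qquad
H(\nu|\mu):=\int\log\frac{\mathrm d\nu}{\mathrm d\mu}\dd\nu .
\]
Here $\pi$ runs over the couplings of $\nu$ and $\mu$, and $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$.

\begin{definition}
The measure $\mu$ satisfies $T_p(C)$ under $d$ if $W_p(\nu,\mu)\le\sqrt{2CH(\nu|\mu)}$ for every $\nu$. We write $T_p$ when this holds for some finite $C$. The inequality $T_2$ is the quadratic transportation cost inequality.
\end{definition}

We study these inequalities for the law of the solution of
\begin{equation}\label{spde}
\left\{
\begin{aligned}
\partial_tu(t,x)&=\tfrac12\partial_x^2u(t,x)+b(u(t,x))+\sigma(u(t,x))\dot W(t,x),\quad t\in(0,T],\ x\in\R,\\
u(0,\cdot)&=u_0,
\end{aligned}
\right.
\end{equation}
where $\dot W$ is a space-time white noise and $u_0$ is deterministic. Li, Shang and Zhang \cite{LSZ} proved $T_2$ for \eqref{spde} when $b$ is Lipschitz and $\sigma$ is bounded and Lipschitz, under exponentially weighted $L^2$ and uniform metrics. Our aim is to allow drifts that are not functions, and to find out how far the metric can be strengthened.

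\medskip
The inequality $T_2$ is due to Talagrand \cite{T} for Gaussian measures, to Feyel and \"Ust\"unel \cite{FU} for Wiener space, and to Djellout, Guillin and Wu \cite{DGW} for diffusions. Finite dimensional equations with measurable or Dini continuous drift were treated in \cite{BMT,SYZ}.

For reaction diffusion equations on a bounded interval, $T_2$ under the $L^2$ metric goes back to \cite{BH,KS}. Shang and Zhang \cite{SZ1} obtained the uniform metric for multiplicative noise. Later work covers coloured noise \cite{SW}, random initial values \cite{WZ}, locally monotone drifts \cite{LW}, mean reflection \cite{ZQ} and, most recently, invariant measures of dissipative equations on $[0,1]$ \cite{SZ2}. See \cite{BHT} for singular SPDEs. To our knowledge, \cite{LSZ} is the best result in the literature for \eqref{spde} on the line.

Distributional drifts have been studied from the point of view of well-posedness. Athreya, Butkovsky, L\^e and Mytnik \cite{ABLM} treated additive noise. Dareiotis, Holland and L\^e \cite{DHL} treated multiplicative noise on the torus, for nondegenerate $\sigma\in C^4$ and $b$ in the Besov space $\Cb=B^{-\beta}_{\infty,\infty}$, $\beta<1$.

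\medskip
In this paper $\sigma$ is bounded and Lipschitz, and $b=b_0+b_1$ with $b_0$ Lipschitz and $b_1\in\Cb$, $\beta<1$. If $b_1\ne0$, we assume that $\sigma$ is bounded away from zero. Theorem \ref{main} gives $T_2$ under the metric
\[
d_*(f,g)=\Big(\sum_{j\in\mathbb Z}\|f-g\|^2_{C^{\omega_*}([0,T]\times[j,j+1])}\Big)^{1/2},
\qquad \omega_*(r)=\sqrt{r\log(e+1/r)},
\]
where $C^{\omega_*}$ is the parabolic H\"older space with modulus $\omega_*$. Already for $b_1=0$ this strengthens both main theorems of \cite{LSZ}, under the same hypotheses. Theorem \ref{sharp} concerns the metrics obtained by replacing $2$ with an exponent $q$ and $\omega_*$ with a modulus $\omega$. For nonconstant $\sigma$ bounded away from zero, it says that $T_2$ holds exactly when $q\ge2$ and $\omega\ge c\,\omega_*$ near $0$ for some $c>0$. Our constants depend on $T$, and we do not treat the endpoint $\beta=1$, which contains Dirac masses.

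As in \cite{DGW,KS,LSZ}, we compare a controlled solution with an uncontrolled one. A distributional drift can be handled neither by Gronwall's inequality nor by a change of measure. The main new step is Lemma \ref{grad}, a Lipschitz estimate for $u_0\mapsto\E\, b_1(u(t,x))$ that is localized at distance $\sqrt t$ from $x$. We prove it by induction over dyadic time scales. Perturbations of $u_0$ near $x$ are controlled by the Bismut--Elworthy--Li formula, and distant ones by the estimate at time $t/2$.

\medskip
Section \ref{S2} contains the setting and the results. Section \ref{S3} collects moment estimates, and Section \ref{S4} proves stability estimates for smooth drifts. The two theorems are proved in Sections \ref{S5} and \ref{S6}.

\medskip
Convention on constants. The constants $C,c,c_1,c_2$ depend only on \emph{the data} and on the order $m$ of the moment considered. The data are $T$, the numbers $\beta,L_b,K_\sigma,L_\sigma,\kappa$ in the hypotheses below, and an upper bound for $\|b_1\|_{\Cb}$. A constant $C'$ may depend on other fixed quantities as well.

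\section{Statement of the main results}\label{S2}

Let $W$ be a space-time white noise relative to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\|\cdot\|_m$ for the norm of $L^m(\Omega)$. Let $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$ for $t>0$ and $p_t=0$ for $t\le0$, and let $P_t$ be the heat semigroup. For a field $\Gamma$ we put $\Gamma_t=\Gamma(t,\cdot)$ and
\[
I[\Gamma]_t:=\int_0^tP_{t-r}\Gamma_r\dd r,\qquad
Z[\Gamma]_t(x):=\int_0^t\!\int_\R p_{t-r}(x-y)\Gamma_r(y)\,W(\mathrm dr,\mathrm dy).
\]
We also use the increments $\Gamma_{s,t}:=\Gamma_t-P_{t-s}\Gamma_s$. Thus $I[\Gamma]_{s,t}$ and $Z[\Gamma]_{s,t}$ are the above integrals taken over $[s,t]$, and
\begin{equation}\label{add}
\Gamma_{s,t}=P_{t-r}\Gamma_{s,r}+\Gamma_{r,t},\qquad s\le r\le t .
\end{equation}

For $\lambda\ge0$ and $x\in\R$ set
\[
|f|_{\lambda,x}:=\Big(\int_\R f(y)^2e^{-2\lambda|y-x|}\dd y\Big)^{1/2},\qquad
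\|\xi\|_{m;\lambda,x}:=\big\||\xi|_{\lambda,x}\big\|_m .
\]
The space $L^2_{tem}$ consists of the measurable $f$ with $|f|_{\lambda,0}<\infty$ for all $\lambda>0$. Its subspace $C_{tem}$ consists of the continuous $f$ with $\sup_ye^{-\lambda|y|}|f(y)|<\infty$ for all $\lambda>0$. Each space has the topology given by its family of norms. We fix $u_0\in L^2_{tem}$, write $Pu_0$ for the field $P_tu_0(x)$, and use the Polish path space
\[
\X:=Pu_0+C([0,T],C_{tem}).
\]
It is embedded in $C([0,T],L^2_{tem})$, and it equals $C([0,T],C_{tem})$ if $u_0\in C_{tem}$.

For $z=(t,x)$ and $z'=(t',x')$ let $|z-z'|_*=|t-t'|^{1/2}+|x-x'|$. Let $Q_j=[0,T]\times[j,j+1]$. Given $q\in[1,\infty)$ and a nondecreasing $\omega:(0,\infty)\to(0,\infty)$, define
\[
N_j^\omega(f):=\sup_{Q_j}|f|+\sup_{z\ne z'\in Q_j}\frac{|f(z)-f(z')|}{\omega(|z-z'|_*)},\qquad
d_{q,\omega}(f,g):=\Big(\sum_{j\in\mathbb Z}N_j^\omega(f-g)^q\Big)^{1/q}.
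\]
These distances are lower semicontinuous on $\X\times\X$. We abbreviate $N_j=N_j^{\omega_*}$ and $d_*=d_{2,\omega_*}$.

Let $\Delta_i$, $i\ge-1$, be the Littlewood--Paley blocks on $\R$. The space $\Cb$ consists of the tempered distributions with $\|\phi\|_{\Cb}:=\sup_i2^{-i\beta}\|\Delta_i\phi\|_\infty<\infty$. Our hypotheses are the following.
\begin{itemize}
\item[\bf(H1)] $b=b_0+b_1$, where $b_0$ is Lipschitz with constant $L_b$, and $b_1\in\Cb$ for some $\beta\in(0,1)$.
\item[\bf(H2)] $|\sigma|\le K_\sigma$, and $\sigma$ is Lipschitz with constant $L_\sigma$.
\item[\bf(H3)] Either $b_1=0$, or $|\sigma|\ge\kappa$ for some $\kappa>0$.
\end{itemize}
For example, $b_1$ can be any function in $L^p(\R)$ with $1<p\le\infty$, or the derivative of any bounded H\"older continuous function. The notion of solution is adapted from \cite{ABLM,DHL}. Put $b_1^n:=P_{1/n}b_1\in C_b^\infty$.

\begin{definition}\label{defsol}
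An adapted field $u$ with paths in $\X$ is a solution of \eqref{spde} if
\begin{equation}\label{mild}
u=Pu_0+I[b_0(u)]+D+Z[\sigma(u)],
\end{equation}
where the field $D$ has the following two properties.
\begin{itemize}
\item[(i)] $I[b_1^n(u)]_t(x)\to D_t(x)$ in probability for every $(t,x)$.
\item[(ii)] For some $M<\infty$, $\sup_x\|D_{s,t}(x)\|_2\le M(t-s)^{1/2}$ for all $0\le s\le t\le T$.
\end{itemize}
\end{definition}

For bounded measurable $b_1$ these are the usual mild solutions; see Remark \ref{density}. Our setting is not covered by \cite{ABLM,DHL}, so we also prove the next statement.

\begin{proposition}\label{wp}
Assume {\bf(H1)--(H3)} and $u_0\in L^2_{tem}$. Then \eqref{spde} has a pathwise unique solution $u$. It is the limit in probability, in $\X$, of the solutions $u^n$ with the Lipschitz drifts $b^n:=b_0+b_1^n$.
\end{proposition}

In particular, $u$ is adapted to the filtration of $W$, and its law $\mu$ on $\X$ does not depend on the probability space. The main results are as follows.

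\begin{theorem}\label{main}
Assume {\bf(H1)--(H3)} and $u_0\in L^2_{tem}$. Then $\mu$ satisfies $T_2(C)$ under $d_*$. The constant $C$ depends only on the data, and in particular not on $u_0$.
\end{theorem}

\begin{theorem}\label{sharp}
Assume {\bf(H1)}, {\bf(H2)} and $u_0\in L^2_{tem}$. Suppose that $\sigma$ is not constant and $|\sigma|\ge\kappa>0$. For $q\in[1,\infty)$ and a nondecreasing $\omega:(0,\infty)\to(0,\infty)$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\mu$ satisfies $T_2$ under $d_{q,\omega}$;
\item[\rm(b)] $\mu$ satisfies $T_1$ under $d_{q,\omega}$;
\item[\rm(c)] $q\ge2$ and $\displaystyle\liminf_{r\downarrow0}\omega(r)/\sqrt{r\log(1/r)}>0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{conc}
Under the hypotheses of Theorem \ref{main}, let $G\in L^1(\mu)$ satisfy $|G(f)-G(g)|\le d_*(f,g)$ on $\X$. Then
\[
\PP\big(|G(u)-\E G(u)|>r\big)\le2e^{-r^2/2C},\qquad r>0 .
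\]
\end{corollary}

For instance, if $u_0\in C_{tem}$, this applies to $N^{-1/2}\sum_{j=1}^N\max_{Q_j}|u|$, with the same $C$ for every $N$.

\begin{remark}
The distance $d_*(f,g)$ dominates $\sup_{t,x}|f-g|$ and $\sup_t\|f_t-g_t\|_{L^2(\R)}$. Hence the case $b_1=0$ of Theorem \ref{main} contains \cite[Theorems 2.3 and 2.4]{LSZ}. For Lipschitz $b$, these two unweighted distances can also be reached by letting the weights tend to $1$ in the proofs of \cite{LSZ}. Neither of them controls increments or the $\ell^2$-sum of the local suprema.
\end{remark}

We will use the following form of Girsanov's theorem; see \cite[Lemma 3.1]{KS} and \cite[Lemma 2.7]{LSZ}. It concerns only the density $\mathrm d\Q/\mathrm d\PP$ and does not involve the equation.

\begin{lemma}\label{girs}
Let $\{\mathcal F_t\}$ be generated by $W$. Let $H(\nu|\mu)<\infty$ and $\mathrm d\Q:=\frac{\mathrm d\nu}{\mathrm d\mu}(u)\dd\PP$. There is a predictable field $h$ such that $\widetilde W(\mathrm dt,\mathrm dx):=W(\mathrm dt,\mathrm dx)-h(t,x)\dd x\dd t$ is an $\{\mathcal F_t\}$-white noise under $\Q$, and
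\[
H(\nu|\mu)=\frac12\,\E^\Q\int_0^T\!\!\int_\R h(t,x)^2\dd x\dd t .
\]
\end{lemma}

\section{Moment estimates}\label{S3}

From now on $m\ge2$, and
\[
\theta:=\frac{1+\beta}4<\frac12,\qquad \gamma:=1-\frac\beta2>\frac12,\qquad m_0:=\frac6{1-\beta}.
\]
If $\lambda^2t\le T+1$, Gaussian integration and the Cauchy--Schwarz inequality give, for $i=0,1$,
\begin{gather}
\int_\R p_t(y-y')^{1+i}e^{\pm2\lambda|y'-x|}\dd y'\le Ct^{-i/2}e^{\pm2\lambda|y-x|},\label{k0}\\
|P_tf|_{\lambda,x}\le C|f|_{\lambda,x},\qquad
|\partial_y^iP_tf(y)|\le Ct^{-\frac14-\frac i2}e^{\lambda|y-x|}|f|_{\lambda,x}.\label{k1}
\end{gather}
For $z=(t,x)$ and $z'=(t',x')$ in $Q_j$ we also have
\begin{equation}\label{k2}
\int_0^T\!\!\int_\R|p_{t-r}(x-y)-p_{t'-r}(x'-y)|^2e^{4|y-j|}\dd y\dd r\le C|z-z'|_* .
\end{equation}
Without the weight this is classical \cite{S}, which takes care of the region $|y-j|\le2$. For $|y-j|>2$, the function $(t,x)\mapsto p_{t-r}(x-y)$ is smooth on $Q_j$, with gradient bounded by $Ce^{-c|y-j|^2}$.

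The Burkholder--Davis--Gundy (BDG) inequality, for real and for Hilbert space valued integrals, and Minkowski's inequality give
\begin{align}
\|Z[\Gamma]_{s,t}(y)\|_m^2&\le C\int_s^t\!\int_\R p_{t-r}(y-y')^2\|\Gamma_r(y')\|_m^2\dd y'\dd r,\label{bdg1}\\
\|Z[\Gamma]_{s,t}\|_{m;\lambda,x}^2&\le C\int_s^t(t-r)^{-1/2}\|\Gamma_r\|_{m;\lambda,x}^2\dd r\qquad\text{if }\lambda^2(t-s)\le T+1.\label{bdg2}
\end{align}

The first lemma is a simple case of L\^e's stochastic sewing argument \cite{Le}.

\begin{lemma}\label{sew}
Let $(X_r)_{s\le r\le t}$ be a progressively measurable process in a separable Hilbert space, with $\sup_r\|X_r\|_m<\infty$. Let $0\le\vartheta<1/2$, and suppose that $\|\E_aX_r\|_m\le A(r-a)^{-\vartheta}$ for $s\le a<r\le t$. Then
\[
\Big\|\int_s^tX_r\dd r\Big\|_m\le C_{m,\vartheta}\,A\,(t-s)^{1-\vartheta}.
\]
\end{lemma}

\begin{proof}
Let $t_k^n=s+k2^{-n}(t-s)$. Let $Y^n_k$ be the integral of $X$ over $[t^n_k,t^n_{k+1}]$, and put $S_n=\sum_{k<2^n}\E_{t^n_k}Y^n_k$. Then $\|S_0\|_m\le2A(t-s)^{1-\vartheta}$, and
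\[
S_{n+1}-S_n=\sum_{k<2^n}\big(\E_{t^{n+1}_{2k+1}}-\E_{t^n_k}\big)Y^{n+1}_{2k+1}
\]
is a sum of $2^n$ martingale differences, each of norm at most $4A(2^{-n}(t-s))^{1-\vartheta}$. By the inequalities of Burkholder and Minkowski, its norm is at most $C_mA(t-s)^{1-\vartheta}2^{-n(1/2-\vartheta)}$. This is summable in $n$. Finally, $\int_s^tX_r\dd r-S_n$ is a sum of $2^n$ martingale differences of norm $O(2^{-n})$, so it tends to $0$.
\end{proof}

The next proof uses the one-step Gaussian approximation of Fournier and Printems \cite{FP}, in the Besov form due to Debussche and Romito \cite{DR}.

\begin{lemma}\label{occ}
Assume {\bf(H2)} and $|\sigma|\ge\kappa$. Let $u$ be an adapted field with paths in $\X$, and define $D$ by \eqref{mild}. Let $\tau\le T$, and suppose that $\sup_x\|D_{s,t}(x)\|_m\le M(t-s)^{1/2}$ whenever $0\le t-s\le\tau$. Then for $\phi\in C_b^\infty$, $x\in\R$ and $0<t-s\le\tau$,
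\begin{align}
\|\E_s\phi(u_t(x))\|_m&\le C(1+M)\|\phi\|_{\Cb}(t-s)^{-\beta/4},\label{occ1}\\
\|I[\phi(u)]_{s,t}(x)\|_m&\le C(1+M)\|\phi\|_{\Cb}(t-s)^{1-\beta/4}.\label{occ2}
\end{align}
If $b_1\in C_b^\infty$ and $D=I[b_1(u)]$, the assumption on $D$ holds with $\tau=T$ and $M=C$.
\end{lemma}

\begin{proof}
Let $0<\eps<t-s$ and $a=t-\eps$. Let $\bar u$ be the mild solution of $\partial_r\bar u=\frac12\partial_x^2\bar u+b_0(\bar u)$ on $[a,t]$ with $\bar u_a=u_a$. It is $\mathcal F_a$-measurable. With $Y_r=D_{a,r}+Z[\sigma(u)]_{a,r}$ we have $|u_r-\bar u_r|\le|Y_r|+L_b\int_a^rP_{r-r'}|u_{r'}-\bar u_{r'}|\dd r'$. Iterating this path by path gives
\begin{equation}\label{iter}
|u_r-\bar u_r|\le|Y_r|+L_b\int_a^re^{L_b(r-r')}P_{r-r'}|Y_{r'}|\dd r' .
\end{equation}
Hence $\|u_r(y)-\bar u_r(y)\|_m\le C(1+M)\eps^{1/4}$ for $r\in[a,t]$ and all $y$. By \eqref{bdg1},
\[
u_t(x)=\bar u_t(x)+G+R,\qquad G:=Z[\sigma(\bar u)]_{a,t}(x),\qquad\|R\|_m\le C(1+M)\sqrt\eps .
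\]
Given $\mathcal F_a$, the variable $G$ is centred Gaussian with variance at least $\kappa^2\sqrt{\eps/\pi}$.

Normalize $\|\phi\|_{\Cb}=1$ and put $\phi_i=\Delta_i\phi$. For $i\ge0$ we have $\|\phi_i'\|_\infty\le C2^{i(1+\beta)}$ and $\|P_r\phi_i\|_\infty\le C2^{i\beta}e^{-cr4^i}$; see \cite[Lemmas 2.1 and 2.4]{BCD}. Therefore
\begin{equation}\label{block}
\|\E_s\phi_i(u_t(x))\|_m\le C2^{i\beta}\big((1+M)2^i\sqrt\eps+e^{-c4^i\sqrt\eps}\big).
\end{equation}
Let $\ell_i=2^i(t-s)^{1/4}$. For $i=-1$, and for all $i$ with $\ell_i\le1$, use $\|\phi_i\|_\infty\le2^{i\beta}$. These blocks contribute at most $C(t-s)^{-\beta/4}$ in total. For the other $i$ choose $\sqrt\eps=(t-s)^{1/2}\ell_i^{-(3+\beta)/2}$. The right side of \eqref{block} is then at most
\[
C(1+M)(t-s)^{-\beta/4}\Big(\ell_i^{-(1-\beta)/2}+\ell_i^\beta\exp\big(-c\,\ell_i^{(1-\beta)/2}\big)\Big).
\]
Since $\beta<1$, summing over $i$ proves \eqref{occ1}. Lemma \ref{sew}, applied to $X_r=P_{t-r}[\phi(u_r)](x)$, gives \eqref{occ2}.

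In the last assertion, the smallest admissible $M$ for a given $\tau$ is finite because $b_1$ is bounded. By \eqref{occ2} it satisfies $M\le C(1+M)\tau^{1/4}$. So $M\le1$ for some $\tau$ depending only on the data and $m$. We pass to $\tau=T$ by \eqref{add}.
\end{proof}

\begin{remark}\label{density}
Let $t>0$, and let $\rho$ be the law of $u_t(x)$ in Lemma \ref{occ} with $\tau=T$. Testing \eqref{occ1} with $\phi=\Delta_i\psi$, $\|\psi\|_\infty\le1$, gives $\|\Delta_i\rho\|_{L^1}\le C'2^{-i\beta}$. So $\rho$ has a density. If $b_1$ is bounded and measurable, then $b_1^n\to b_1$ boundedly and almost everywhere. Condition (i) of Definition \ref{defsol} then says that $D=I[b_1(u)]$.
\end{remark}

\begin{lemma}\label{reg}
Let $D$ be a random field with paths in $C([0,T],C_{tem})$. Suppose that $D_0=0$ and $\|D_{s,t}\|_{m;1,0}\le\delta(t-s)^{1-\theta}$ for all $s\le t$. Then
\[
\|D(z)-D(z')\|_m\le C\delta e^{|j|}|z-z'|_*^\gamma,\qquad z,z'\in Q_j .
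\]
If $m>m_0$, then $\|N_j(D)\|_m\le C\delta e^{|j|}$.
\end{lemma}

\begin{proof}
Put $\eps_k=2^{-k-1}(t-s)$. By telescoping and continuity of the paths,
\[
D_{s,t}=\sum_{k\ge0}P_{\eps_k}D_{t-2\eps_k,\,t-\eps_k}.
\]
By \eqref{k1}, the $i$-th derivative of the $k$-th term at $x$ has $L^m$-norm at most $C\delta e^{|x|}\eps_k^{(\gamma-i)/2}$, for $i=0,1$. Hence $\|D_{s,t}(x)\|_m\le C\delta e^{|x|}(t-s)^{\gamma/2}$. Taking $s=0$, we also get, for all $x,x'$,
\[
\|D_t(x)-D_t(x')\|_m\le C\delta e^{|x|\vee|x'|}\sum_k\eps_k^{\gamma/2}\Big(1\wedge\frac{|x-x'|}{\sqrt{\eps_k}}\Big)\le C\delta e^{|x|\vee|x'|}|x-x'|^\gamma .
\]
These two bounds also control $D_t-D_s=D_{s,t}+(P_{t-s}D_s-D_s)$, which proves the first claim. If $m>m_0$, then $\gamma-3/m>1/2$. The second claim follows from Kolmogorov's criterion for the parabolic distance.
\end{proof}

The last lemma, and its proof, follow Cox and van Winden \cite{CW}.

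\begin{lemma}\label{levy}
Let $\Gamma$ be bounded and predictable, and let $\Gamma^*=\sup_{t,y}e^{-2|y|}|\Gamma_t(y)|$. Then $\|N_0(Z[\Gamma])\|_m\le C\|\Gamma^*\|_m$.
\end{lemma}

\begin{proof}
Let $M^k$, $k\ge1$, be continuous $L^m$-martingales starting at $0$. Put
\[
X=\sup_k\sup_{t\le T}|M^k_t|,\qquad A=\sup_k\big(\log(k+1)\langle M^k\rangle_T\big)^{1/2}.
\]
We claim that $\|X\|_m\le C_m\|A\|_m$. It is enough to consider a finite family. Stop when $\max_k|M^k|$ first exceeds $r$, and apply the exponential martingale inequality to each $M^k$ after that time. This gives
\[
\PP(X>2r,\ A\le\eta r)\le2\sum_{k\ge1}(k+1)^{-1/(2\eta^2)}\,\PP(X>r).
\]
Choosing $\eta$ small and integrating against $r^{m-1}\dd r$ proves the claim.

Let $G_n$ be the grid in $Q_0$ with time step $4^{-n}T$ and space step $2^{-n}$. Enumerate the pairs of adjacent points of $G_0,G_1,\dots$, in this order. A pair $z,z'$ of $G_n$ receives an index $k\le C8^n$, and we attach to it the martingale
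\[
M^k_s=\Big(\frac{2^n}{n+1}\Big)^{1/2}\int_0^s\!\int_\R\big(p_{t-r}(x-y)-p_{t'-r}(x'-y)\big)\Gamma_r(y)\,W(\mathrm dr,\mathrm dy).
\]
By \eqref{k2}, $A\le C\Gamma^*$. The increments of $Z[\Gamma]$ between adjacent points of $G_n$ are at most $X\sqrt{(n+1)2^{-n}}$. Since $Z[\Gamma]$ is continuous and vanishes at $t=0$, dyadic chaining gives $N_0(Z[\Gamma])\le CX$.
\end{proof}

\section{Stability estimates for smooth drifts}\label{S4}

In this section {\bf(H1)--(H3)} hold and $b_1\in C_b^\infty$. The drift is then Lipschitz, and the usual Picard iteration applies (see \cite{S}). For every $f\in L^2_{tem}$ it gives a unique solution $u^f\in Pf+C([0,T],C_{tem})$, and these solutions have the Markov property. The point of the estimates below is that they depend on $b_1$ only through $\|b_1\|_{\Cb}$. Put
\[
\Psi_t(f)(x):=\E\,b_1(u^f_t(x)).
\]
By Lemma \ref{occ}, uniformly in $f$ and $x$,
\begin{equation}\label{psib}
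|\Psi_t(f)(x)|\le Ct^{-\beta/4}.
\end{equation}

\begin{lemma}\label{grad}
There are $K<\infty$ and $\tau_0\in(0,T\wedge\frac12]$, depending only on the data, such that for $0<t\le\tau_0$, $x\in\R$ and $f,g\in L^2_{tem}$,
\begin{align}
|\Psi_t(f)(x)-\Psi_t(g)(x)|&\le Kt^{-\theta-\frac14}|f-g|_{1/\sqrt t,\,x},\label{g1}\\
|\Psi_t(f)-\Psi_t(g)|_{\lambda,x}&\le4Kt^{-\theta}|f-g|_{\lambda,x}\qquad\text{if }\lambda\sqrt t\le\tfrac9{10}.\label{g2}
\end{align}
\end{lemma}

\begin{proof}
For each fixed $t$, \eqref{g1} implies \eqref{g2}. Indeed, square \eqref{g1}, integrate, and use
\[
\int_\R e^{-2|y-x'|/\sqrt t}e^{-2\lambda|x'-x|}\dd x'\le\frac{e^{-2\lambda|y-x|}}{t^{-1/2}-\lambda}\le10\sqrt t\,e^{-2\lambda|y-x|}.
\]
There is nothing to prove if $b_1=0$, so assume $|\sigma|\ge\kappa$. We may also assume that $b_0$ and $\sigma$ are smooth with bounded derivatives. Mollification preserves the data and converges uniformly, so \eqref{g1} passes to the limit. Write $w=u^f-u^g$.

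\smallskip
\emph{Step 1: very small times.} Let $\lambda=t^{-1/2}$ and $Y(r)=\sup_ye^{-2\lambda|y-x|}\|w_r(y)\|_2^2$ for $r\le t$. By \eqref{k0}, \eqref{k1} and \eqref{bdg1},
\[
Y(r)\le Cr^{-1/2}|f-g|^2_{\lambda,x}+C'\int_0^r(r-a)^{-1/2}Y(a)\dd a,
\]
where $C'$ depends only on the data and $\|b_1'\|_\infty$. The singular Gronwall inequality gives
\[
|\Psi_t(f)(x)-\Psi_t(g)(x)|\le C't^{-1/4}|f-g|_{1/\sqrt t,\,x}.
\]
So, whatever $K>0$ is, \eqref{g1} holds for all $t$ below a threshold that depends on $\|b_1'\|_\infty$.

It is therefore enough to find $K$ and $\tau_0$ with the following property: \emph{if $t\le\tau_0$ and \eqref{g1} holds at all times up to $t/2$, then it holds at time $t$.} Fix such a $t$. The constants $c_1,c_2$ below do not depend on $K$ or $\tau_0$.

\smallskip
\emph{Step 2: dependence on the initial value up to time $t/2$.} Let $0<\lambda\le\frac54t^{-1/2}$ and $S=\sup_{r\le t/2}\|w_r\|_{2;\lambda,x}<\infty$. For $a<r\le t/2$ we have $\lambda\sqrt{r-a}\le\frac5{4\sqrt2}<\frac9{10}$. The Markov property and \eqref{g2} give
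\[
\big\|\E_a[b_1(u^f_r)-b_1(u^g_r)]\big\|_{2;\lambda,x}
=\big\|\Psi_{r-a}(u^f_a)-\Psi_{r-a}(u^g_a)\big\|_{2;\lambda,x}\le4K(r-a)^{-\theta}S .
\]
In the equation for $w$, estimate the $b_1$ term by Lemma \ref{sew} in the Hilbert norm $|\cdot|_{\lambda,x}$, and the other terms by \eqref{k1} and \eqref{bdg2}. We obtain
\[
S\le c_1|f-g|_{\lambda,x}+c_1\big(t^{1/4}+Kt^{1-\theta}\big)S .
\]
Once $K$ is fixed, we choose $\tau_0$ with $c_1(\tau_0^{1/4}+K\tau_0^{1-\theta})\le1/2$. Then
\begin{equation}\label{init}
\sup_{r\le t/2}\|u^f_r-u^g_r\|_{2;\lambda,x}\le2c_1|f-g|_{\lambda,x},\qquad0\le\lambda\le\tfrac54t^{-1/2}.
\end{equation}
The case $\lambda=0$ follows by monotone convergence.

\smallskip
\emph{Step 3: distant perturbations.} Fix $R>0$ with $4c_1e^{-R/4}\le1/2$, and let $B=[x-R\sqrt t,x+R\sqrt t]$. Suppose that $f=g$ on $B$. We have $\Psi_t(f)=\E\Psi_{t/2}(u^f_{t/2})$. Use \eqref{g1} at time $t/2$, then \eqref{init}, and note that $1<\frac54<\sqrt2$:
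\begin{align*}
|\Psi_t(f)(x)-\Psi_t(g)(x)|&\le2Kt^{-\theta-\frac14}\,\E|w_{t/2}|_{\sqrt{2/t},\,x}
\le4c_1Kt^{-\theta-\frac14}|f-g|_{5/(4\sqrt t),\,x}\\
&\le4c_1e^{-R/4}Kt^{-\theta-\frac14}|f-g|_{1/\sqrt t,\,x}
\le\tfrac K2\,t^{-\theta-\frac14}|f-g|_{1/\sqrt t,\,x}.
\end{align*}

\smallskip
\emph{Step 4: nearby perturbations.} Suppose that $\psi:=f-g$ vanishes outside $B$. We use the Bismut--Elworthy--Li argument \cite{EL}. Let $u=u^{g+\alpha\psi}$ with $\alpha\in[0,1]$. Its mean square derivative $J$ in $\alpha$ solves
\[
J=P\psi+I[b'(u)J]+Z[\sigma'(u)J].
\]
By \eqref{init} with $\lambda=0$ and Fatou's lemma, $\E\|J_r\|_{L^2}^2\le4c_1^2\|\psi\|_{L^2}^2$ for $r\le t/2$. Put
\[
k_r=\frac2t\,\mathbf 1_{\{r\le t/2\}}\frac{J_r}{\sigma(u_r)},\qquad \Xi=\int_0^{t/2}\!\!\int_\R k_r(y)\,W(\mathrm dr,\mathrm dy).
\]
Then $\|\Xi\|_2\le3c_1\kappa^{-1}t^{-1/2}\|\psi\|_{L^2}$. The Malliavin derivative of $u$ in the adapted direction $k$ is the unique solution of
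\[
\eta=I[b'(u)\eta+\sigma(u)k]+Z[\sigma'(u)\eta].
\]
By the product rule this solution is $\eta_r=(1\wedge\frac{2r}t)J_r$, so $\eta_t=J_t$. The duality between the Malliavin derivative and the It\^o integral \cite[Section 1.3]{N}, followed by conditioning on $\mathcal F_{t/2}$, gives
\[
\frac{\mathrm d}{\mathrm d\alpha}\Psi_t(g+\alpha\psi)(x)=\E\big[b_1'(u_t(x))\eta_t(x)\big]=\E\big[b_1(u_t(x))\,\Xi\big]=\E\big[\Psi_{t/2}(u_{t/2})(x)\,\Xi\big].
\]
By \eqref{psib}, the last expression is at most $c_2t^{-\theta-\frac14}\|\psi\|_{L^2}$ in absolute value. Hence
\[
|\Psi_t(f)(x)-\Psi_t(g)(x)|\le c_2e^Rt^{-\theta-\frac14}|f-g|_{1/\sqrt t,\,x}.
\]

Take $K=2c_2e^R$, and then $\tau_0$ as in Step 2. For general $f$ and $g$, insert the intermediate function $g+(f-g)\mathbf 1_B$ and add the bounds of Steps 3 and 4. This proves \eqref{g1} at time $t$.
\end{proof}

We now compare a forced solution with an unforced one. Restarting an auxiliary equation from the current state is an idea used in \cite{DHL}. The auxiliary equation has no drift there, whereas here it keeps the full drift.

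\begin{proposition}\label{stab}
Let $F$ be adapted with paths in $C([0,T],C_{tem})$. Suppose that $F_0=0$ and $\|F_{s,t}\|_{m;1,0}\le\delta(t-s)^{1/2}$ for all $s\le t$. Let $u,v$ be adapted fields with paths in $\X$ such that
\begin{equation}\label{forced}
u=Pu_0+I[b(u)]+Z[\sigma(u)]+F,\qquad v=Pu_0+I[b(v)]+Z[\sigma(v)].
\end{equation}
\begin{itemize}
\item[\rm(i)] For $0\le s\le t\le T$,
\[
\|u_t-v_t\|_{m;1,0}\le C\delta,\qquad\|I[b(u)-b(v)]_{s,t}\|_{m;1,0}\le C\delta(t-s)^{1-\theta}.
\]
\item[\rm(ii)] If moreover $m>m_0$ and $\|N_j(F)\|_m\le\delta e^{|j|}$ for all $j$, then $\|N_0(u-v)\|_m\le C\delta$.
\end{itemize}
\end{proposition}

The constants do not depend on $u_0$. By translation, the same statements hold with the origin moved to any integer.

\begin{proof}
(i) Write $\|\cdot\|=\|\cdot\|_{m;1,0}$. Let $v^s$ be the solution of the unforced equation started from $u_s$ at time $s$. For $\tau\le\tau_0$ put
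\[
\Lambda:=\sup_{0<t-s\le\tau}(t-s)^{-1/2}\|u_t-v^s_t\| .
\]
Since $b_1$ and $\sigma$ are bounded, the iteration used in \eqref{iter} shows that $\|u_t-v^s_t\|$ is bounded. Gronwall's inequality, with the Lipschitz constant of $b$, then shows that $\Lambda<\infty$.

Let $0<r-a\le\tau$ and $r_k=r-2^{-k}(r-a)$. Since $\|u_r-v_r^{r_k}\|\to0$, the Markov property gives
\begin{align*}
\E_ab_1(u_r)-\Psi_{r-a}(u_a)&=\sum_{k\ge0}\E_a\big[b_1(v_r^{r_{k+1}})-b_1(v_r^{r_k})\big]\\
&=\sum_{k\ge0}\E_a\big[\Psi_{r-r_{k+1}}(u_{r_{k+1}})-\Psi_{r-r_{k+1}}(v^{r_k}_{r_{k+1}})\big].
\end{align*}
Here $r-r_{k+1}=r_{k+1}-r_k$. By \eqref{g2}, the $k$-th term has norm at most $4K\Lambda(r_{k+1}-r_k)^{1/2-\theta}$. As $\theta<1/2$, the sum has norm at most $C\Lambda(r-a)^{1/2-\theta}$.

Now let $0<t-s\le\tau$, let $\tilde v$ be either $v^s$ or $v$, and put $S=\sup_{r\in[s,t]}\|u_r-\tilde v_r\|$. For $s\le a<r\le t$ we have $\E_ab_1(\tilde v_r)=\Psi_{r-a}(\tilde v_a)$. The preceding bound and \eqref{g2} give
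\[
\big\|\E_a[b_1(u_r)-b_1(\tilde v_r)]\big\|\le C(r-a)^{-\theta}\big(S+\Lambda\sqrt{t-s}\big).
\]
By Lemma \ref{sew}, \eqref{k1} and the Lipschitz property of $b_0$,
\begin{equation}\label{drift}
\|I[b(u)-b(\tilde v)]_{s,t}\|\le C(t-s)^{1-\theta}\big(S+\Lambda\sqrt{t-s}\big).
\end{equation}
Apply \eqref{drift} and \eqref{bdg2} on each interval $[s,r]$ with $r\le t$. This yields
\[
S\le C\|u_s-\tilde v_s\|+\delta\sqrt{t-s}+C\tau^{1/4}\big(S+\Lambda\sqrt{t-s}\big).
\]
Fix $\tau$ with $C\tau^{1/4}\le1/4$. The choice $\tilde v=v^s$ gives $\frac34\Lambda\le\delta+\frac14\Lambda$, that is, $\Lambda\le2\delta$. The choice $\tilde v=v$ then gives $S\le C\|u_s-v_s\|+C\delta$. Iterating over $\lceil T/\tau\rceil$ intervals proves the first bound in (i). The second follows from \eqref{drift} and \eqref{add}.

\smallskip
(ii) Write $w=u-v=D+F+Z[\Gamma]$, with $D=I[b(u)-b(v)]$ and $\Gamma=\sigma(u)-\sigma(v)$. By (i) and Lemma \ref{reg},
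\begin{equation}\label{DF}
\|N_j(D+F)\|_m\le C\delta e^{|j|},\qquad j\in\mathbb Z .
\end{equation}
The function $Y(t)=\sup_xe^{-2|x|}\|w_t(x)\|_m^2$ is bounded, because $\Gamma$ is bounded. Since $|\Gamma|\le L_\sigma|w|$, the estimates \eqref{bdg1} and \eqref{k0} give
\[
Y(t)\le C\delta^2+C\int_0^t(t-r)^{-1/2}Y(r)\dd r .
\]
Hence $Y\le C\delta^2$. By the BDG inequality and \eqref{k2},
\[
\|Z[\Gamma](z)-Z[\Gamma](z')\|_m\le C\delta e^{|j|}|z-z'|_*^{1/2},\qquad z,z'\in Q_j .
\]
As $m>6$, Kolmogorov's criterion and \eqref{DF} give $\|\sup_{Q_j}|w|\|_m\le C\delta e^{|j|}$. Therefore
\[
\|\Gamma^*\|_m\le C\sum_je^{-2|j|}\big\|\sup\nolimits_{Q_j}|w|\big\|_m\le C\delta .
\]
Lemma \ref{levy} and \eqref{DF} with $j=0$ complete the proof.
\end{proof}

\section{Proofs of Proposition \ref{wp}, Theorem \ref{main} and Corollary \ref{conc}}\label{S5}

We have $\|b_1^n\|_{\Cb}\le\|b_1\|_{\Cb}$, and $b_1^n\to b_1$ in $\mathcal C^{-\beta'}$ for every $\beta'>\beta$. After replacing $\beta$ by $(1+\beta)/2$, we may thus assume that
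\[
\eps_n:=\|b_1^n-b_1\|_{\Cb}\to0 .
\]
The results of Section \ref{S4} apply to each $b^n$, with constants independent of $n$.

\begin{proof}[Proof of Proposition \ref{wp}]
The case $b_1=0$ is the Lipschitz theory, so let $|\sigma|\ge\kappa$. The field $u^k$ solves the forced equation in \eqref{forced} with drift $b^n$ and $F=I[(b_1^k-b_1^n)(u^k)]$. By Lemma \ref{occ},
\begin{equation}\label{Fnk}
\sup_x\|F_{s,t}(x)\|_m\le C(\eps_n+\eps_k)(t-s)^{1-\beta/4}.
\end{equation}
By Minkowski's inequality, the same bound holds for $\|F_{s,t}\|_{m;1,j}$, for every $j$. Let $m>m_0$, and apply Lemma \ref{reg} and Proposition \ref{stab}(ii) with the origin at each integer. We get
\begin{equation}\label{cauchy}
\sup_j\|N_j(u^k-u^n)\|_m\le C(\eps_n+\eps_k).
\end{equation}
Summing over $j$ with weights $e^{-\lambda|j|}$ shows that $u^n$ converges in probability in $\X$ to an adapted field $u$.

Define $D$ by \eqref{mild}. By \eqref{cauchy} and \eqref{bdg1}, $I[b_1^n(u^n)]_t(x)\to D_t(x)$ in $L^m(\Omega)$, uniformly in $(t,x)$. So \eqref{occ2} gives, for every $m$,
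\begin{equation}\label{Dreg}
\sup_x\|D_{s,t}(x)\|_m\le C(t-s)^{1-\beta/4}.
\end{equation}
Letting $k\to\infty$ in \eqref{Fnk} with $s=0$ gives $\|D_t(x)-I[b_1^n(u)]_t(x)\|_m\le C\eps_n$. Thus $u$ is a solution.

Let $\tilde u$ be any solution, with associated $\tilde D$ and $M$. By \eqref{occ2} with $m=2$,
\[
\sup_x\|I[(b_1^k-b_1^n)(\tilde u)]_{s,t}(x)\|_2\le C(1+M)(\eps_n+\eps_k)(t-s)^{1/2}.
\]
In particular $I[b_1^k(\tilde u)]_t(x)\to\tilde D_t(x)$ in $L^2(\Omega)$, uniformly in $(t,x)$. Letting $k\to\infty$, we see that $\tilde u$ solves the forced equation with drift $b^n$ and forcing $\tilde D-I[b_1^n(\tilde u)]$, for which $\delta=C(1+M)\eps_n$ is admissible. By Proposition \ref{stab}(i), $\|\tilde u_t-u^n_t\|_{2;1,0}\to0$. Hence $\tilde u=u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $H(\nu|\mu)<\infty$, and take $\Q$, $h$ and $\widetilde W$ from Lemma \ref{girs}. In this proof, expectations and stochastic integrals refer to $\Q$ and $\widetilde W$, and the filtration is completed under $\Q$. Let $v$ and $v^n$ be the solutions driven by $\widetilde W$ with drifts $b$ and $b^n$. Then $(u,v)$ is a coupling of $(\nu,\mu)$. By Proposition \ref{wp} and $\Q\ll\PP$, we have $(u^n,v^n)\to(u,v)$ in $\Q$-probability. Moreover,
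\[
u^n=Pu_0+I[b^n(u^n)]+Z[\sigma(u^n)]+I[\sigma(u^n)h].
\]
We claim that
\begin{equation}\label{local}
\E\,N_j(u^n-v^n)^2\le C\,\E A_j^2,\qquad\text{where }A_j^2:=\int_0^T\!\!\int_\R h(t,y)^2e^{-2|y-j|}\dd y\dd t .
\end{equation}

By translation it suffices to take $j=0$. Fix $m>m_0$. We pass from the $m$-th moment to the second by a stopping argument of Lenglart type, as in \cite{SZ1,LSZ}. For $a>0$ let
\[
\tau=T\wedge\inf\Big\{t:\int_0^t|h_r|_{1,0}^2\dd r>a^2\Big\},\qquad F=I\big[\sigma(u^n)h\mathbf 1_{[0,\tau]}\big].
\]
The paths of $F$ are bounded and continuous, because $h\in L^2([0,T]\times\R)$ almost surely. The Cauchy--Schwarz inequality, with \eqref{k1} and \eqref{k2}, gives the pathwise bounds
\[
|F_{s,t}|_{1,0}\le C(A_0\wedge a)(t-s)^{1/2},\qquad N_i(F)\le C(A_0\wedge a)e^{|i|},\quad i\in\mathbb Z .
\]
Let $\hat u$ solve the forced equation in \eqref{forced} with drift $b^n$ and this $F$. The coefficients are Lipschitz, so $\hat u=u^n$ up to time $\tau$. In particular $\hat u=u^n$ on the event $\{A_0\le a\}$. By Proposition \ref{stab}(ii) with $\delta=C\|A_0\wedge a\|_m$ and Chebyshev's inequality,
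\[
\Q\big(N_0(u^n-v^n)>a\big)\le\Q(A_0>a)+Ca^{-m}\,\E(A_0\wedge a)^m .
\]
Multiply by $2a$ and integrate over $a>0$. Since $\int_0^\infty2a^{1-m}(A_0\wedge a)^m\dd a=\frac m{m-2}A_0^2$, we obtain \eqref{local}.

Finally, $\sum_je^{-2|y-j|}$ is bounded uniformly in $y$. Lower semicontinuity of $d_*$, Fatou's lemma and \eqref{local} give
\[
W_2(\nu,\mu)^2\le\liminf_{n\to\infty}\sum_j\E\,N_j(u^n-v^n)^2\le C\,\E\int_0^T\!\!\int_\R h^2\dd y\dd t=2CH(\nu|\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{conc}]
This is the argument of Bobkov and G\"otze \cite{BG}. If $G$ is bounded, Theorem \ref{main} gives $\nu(G)-\mu(G)\le\sqrt{2CH(\nu|\mu)}$. So, for $s>0$,
\[
\log\mu\big(e^{s(G-\mu(G))}\big)=\sup_\nu\big\{s(\nu(G)-\mu(G))-H(\nu|\mu)\big\}\le Cs^2/2 .
\]
Truncation and Fatou's lemma extend the bound to integrable $G$. Now apply the exponential Chebyshev inequality to $G$ and $-G$.
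\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{S6}

If (c) holds, then $d_{q,\omega}\le C'd_*$, and (a) follows from Theorem \ref{main}. Clearly (a) implies (b). We now assume (b) and prove (c). Replacing $(\sigma,W)$ by $(-\sigma,-W)$ if necessary, we may suppose that $\sigma\ge\kappa$.

\medskip
\emph{Step 1: the exponent.} Let $t\in(0,T\wedge1]$, $N\in\mathbb N$ and $a\ne0$. Put
\[
h=a\mathbf 1_{[0,t]\times[0,N]},\qquad L_N(f)=\int_0^Nf(t,x)\dd x .
\]
Let $\Q$ be the Cameron--Martin transform of $\PP$ under which $\widetilde W=W-h$ is a white noise, and let $\nu_{a,N}$ be the law of $u$ under $\Q$. Then $H(\nu_{a,N}|\mu)\le H(\Q|\PP)=a^2tN/2$. We claim that $t$ can be fixed so that
\begin{equation}\label{shift}
\frac{\nu_{a,N}(L_N)-\mu(L_N)}a\ge\frac{\kappa tN}4\qquad\text{for all }a\ne0\text{ and all }N .
\end{equation}

Let $v^n$ be the solution with drift $b^n$ driven by $\widetilde W$. Under $\Q$, the pair $(u^n,v^n)$ solves \eqref{forced} with $F=I[\sigma(u^n)h]$. For $r\le1$ we have $P_r\mathbf 1_{[0,N]}\ge1/3$ on $[0,N]$. Hence $F_t/a\ge\kappa t/3$ on $[0,N]$. Also $|F_{s,s'}(x)|\le K_\sigma|a|\sqrt t\sqrt{s'-s}$ for all $x$ and $s\le s'$. Proposition \ref{stab}(i), with the origin at $j$, gives
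\[
\E^\Q\int_j^{j+1}\big|I[b^n(u^n)-b^n(v^n)]_t(x)\big|\dd x\le C|a|t^{3/2-\theta}.
\]
The stochastic integrals have mean zero, so
\[
a^{-1}\,\E^\Q L_N(u^n-v^n)\ge N\big(\kappa t/3-Ct^{3/2-\theta}\big).
\]
Since $\theta<1/2$, the right side is at least $\kappa tN/4$ for a small $t$ depending only on the data. We may let $n\to\infty$, by \eqref{cauchy} and because $\mathrm d\Q/\mathrm d\PP\in L^2(\PP)$. This proves \eqref{shift}. We keep this $t$ for the rest of the proof.

By H\"older's inequality, $|L_N(f)-L_N(g)|\le N^{1-1/q}d_{q,\omega}(f,g)$. So (b) and \eqref{shift} with $a=1$ give $N^{1/q}\le C'N^{1/2}$ for all $N$. Hence $q\ge2$.

\medskip
\emph{Step 2: for some $x\in[0,1]$, the variable $\sigma(u(t,x))$ is not almost surely constant.} First, the support of the law of $u(t,x)$ is an interval. Otherwise a gap of length $\ell>0$ splits it into two parts of positive mass. Multiply $\mu$ by constants on the two corresponding events so as to move a small mass $\eps$ across the gap. The resulting $\nu$ has $H(\nu|\mu)=O(\eps^2)$, while $W_2(\nu,\mu)^2\ge\eps\ell^2$ under $d_*$. This contradicts Theorem \ref{main}.

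Since $\sigma$ is not constant, there is a point $\zeta$ such that $\sigma$ is constant in no neighbourhood of $\zeta$. Suppose that $\sigma(u(t,x))$ is almost surely constant for every $x\in[0,1]$. Then $\sigma$ is constant on each of the supports, so $\zeta$ is interior to none of them. By Remark \ref{density}, $u(t,x)$ has no atoms. Thus, for each $x$, either $u(t,x)<\zeta$ almost surely or $u(t,x)>\zeta$ almost surely. As $x\mapsto\E u(t,x)$ is continuous, the same alternative holds for all $x\in[0,1]$. Then $L_1(u)$ is almost surely bounded on one side by $\zeta$. Since $\nu_{a,1}\ll\mu$, this contradicts \eqref{shift} as $a\to\infty$ or $a\to-\infty$.

\medskip
\emph{Step 3: the increments of $u$ determine $\sigma(u(t,x))$.} Fix $x$ as in Step 2. For small $r>0$ put $x_k=x+kr$ and
\[
\Phi_r(f):=\max_{0\le k<\lfloor r^{-1/2}\rfloor}\frac{|f(t,x_{k+1})-f(t,x_k)|}{\sqrt{r\log(1/r)}} .
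\]
We show that
\begin{equation}\label{Phi}
\Phi_r(u)\to\sigma(u(t,x))\quad\text{in probability as }r\downarrow0 .
\end{equation}
The proof is by local linearization, a method known for regular drifts; see \cite{PT,HL}.

By \eqref{Dreg} and $\sup_s\|u_s\|_{m;1,0}<\infty$, Lemma \ref{reg} applies to $I[b_0(u)]+D$. Also, $Pu_0$ is smooth for positive times. So near $(t,x)$ the field $u-Z[\sigma(u)]$ is $\gamma$-H\"older continuous for $|\cdot|_*$, with values in $L^m(\Omega)$, for every $m$. By \eqref{k2}, $u$ is $\frac12$-H\"older continuous in the same sense.

Let $g_k(s,y)=p_{t-s}(x_{k+1}-y)-p_{t-s}(x_k-y)$. The identity $\int_0^\infty(p_s(0)-p_s(y))\dd s=|y|$ gives
\begin{equation}\label{orth}
\int_{-\infty}^t\int_\R g_kg_l\dd y\dd s=r\,\mathbf 1_{\{k=l\}}.
\end{equation}
From $\|p_s'\|_{L^2}^2=cs^{-3/2}$, $|x_k-x|\le\sqrt r$ and the Gaussian tail bound, we get, for small $r$,
\begin{equation}\label{tails}
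\int_{-\infty}^{t-r}\!\int_\R g_k^2\dd y\dd s+\int_{t-r}^t\int_{|y-x|>r^{1/4}}g_k^2\dd y\dd s\le Cr^{3/2}.
\end{equation}
On the remaining region, where $s\in[t-r,t]$ and $|y-x|\le r^{1/4}$, we have $\|\sigma(u(s,y))-\sigma(u(t-r,x))\|_m\le C'r^{1/8}$. Put $\xi_k=\int_{t-r}^t\int_\R g_k\dd W$. The BDG inequality yields
\[
\big\|u(t,x_{k+1})-u(t,x_k)-\sigma(u(t-r,x))\,\xi_k\big\|_m\le C'\big(r^\gamma+r^{5/8}\big).
\]
The maximum of these errors over $k$ has $L^m$-norm at most $C'r^{-1/(2m)}(r^\gamma+r^{5/8})$. This is $o(\sqrt r)$ when $m$ is large.

Extend $W$ to negative times. By \eqref{orth} and \eqref{tails}, the $\xi_k$ differ from independent $N(0,r)$ variables by centred Gaussian variables of variance $O(r^{3/2})$. There are $\lfloor r^{-1/2}\rfloor$ of them, so $\max_k|\xi_k|/\sqrt{r\log(1/r)}\to1$ in probability. This proves \eqref{Phi}.

\medskip
\emph{Step 4: the modulus.} Suppose that $\omega(r_n)/\sqrt{r_n\log(1/r_n)}\to0$ for some sequence $r_n\downarrow0$. By Step 2 there is a level $\alpha$ such that $B=\{f:\sigma(f(t,x))\le\alpha\}$ satisfies $0<\mu(B)<1$. The measure $\nu=\mu(\cdot\,|B)$ has finite entropy. By (b), there is a coupling $\pi$ of $\nu$ and $\mu$ under which $d_{q,\omega}(f,g)<\infty$ almost surely. For small $r$, all the points $x_k$ lie in $[\lfloor x\rfloor,\lfloor x\rfloor+1]$. Hence, for large $n$,
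\[
|\Phi_{r_n}(f)-\Phi_{r_n}(g)|\le d_{q,\omega}(f,g)\frac{\omega(r_n)}{\sqrt{r_n\log(1/r_n)}},
\]
and the right side tends to $0$ $\pi$-almost surely. The convergence \eqref{Phi} holds under both marginals, because $\nu\ll\mu$. Therefore $\sigma(f(t,x))=\sigma(g(t,x))$ $\pi$-almost surely, and so $\mu(B)=\nu(B)=1$. This contradiction proves (c). \qed

\begin{remark}
The assumption that $\sigma$ is not constant cannot be dropped. If $\sigma=1$ and $b=0$, the coupling of Section \ref{S5} has $u-v=I[h]$, and \eqref{k2} gives $T_2$ under $d_{2,\omega}$ with $\omega(r)=\sqrt r$. The logarithm is thus forced by the multiplicative noise.
\end{remark}

\end{document}
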